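# Optimal accuracy of a regenerative block-bootstrap for Markov chains without an atom

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regenerative block-bootstrap reaches the accuracy of the i.i.d. bootstrap when the chain has a known atom. We consider aperiodic positive Harris chains for which one knows only a one-step small set and a lower bound on its minorization constant. The path is cut at every $m$-th visit to this set, with $m$ of order $\log n$. The blocks are resampled, and each replicate is corrected for bias and for the dependence between adjacent blocks. We assume Cramér's condition, six moments for the partial sums over an excursion, three for the return time and one for the first hitting time. The law of the studentized mean is then estimated with uniform error $O_P(n^{-1}\log n)$. The kernel is not estimated and need not have a density, and the chain need not be stationary or geometrically ergodic. This rate is minimax: over a class of Doeblin chains, no method estimates even the probability that the sample mean falls below its expectation at a better rate. In the atomic case, the same proof gives the rate $O_P(n^{-1})$ for the original algorithm under the reduced moment conditions.

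*Keywords:* Bootstrap, Markov chain, small set, Edgeworth expansion, minimax rate.
*Primary Class:* 62G09. *Secondary Class:* 62G20, 60J10.

## 1 Introduction

### 1.1 Second order bootstrap methods for dependent data

For independent data, the bootstrap estimates the law of the studentized mean with error $O_P(n^{-1})$ (see Hall (1992)). Under dependence, the known rates depend on how much structure is assumed.

- The moving-block bootstrap reaches about $n^{-3/4}$ under exponential mixing (Götze & Künsch (1996); see Lahiri (2010) for related expansions). Simulation from an estimated transition density reaches $n^{-1+\varepsilon}$, under geometric mixing and strong smoothness assumptions (Horowitz (2003)).

- For chains with a known atom, Bertail & Clémençon (2006) introduced the *regenerative block-bootstrap* (RBB), following Athreya & Fuh (1992) and Datta & McCormick (1993). Theorem 3.1 of their preprint gives the rate $O_P(n^{-1}\log n)$ for the studentized mean, with $8+\varepsilon$ moments for block sums and block lengths. The journal version removes the logarithm.

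- For chains without an atom, the same authors proposed the *approximate* RBB (ARBB), which simulates regeneration times from an estimated transition density. They proved its consistency. A version with sample splitting is second order correct, at a rate of at best $O_P(n^{-5/6}\log n)$ (Bertail & Clémençon (2004b)). The extensions of Ciołek (2016) and Choi & Ciołek (2025) are first order results and also use a density estimate.

These results leave open what accuracy is possible when there is neither an atom nor a transition density that can be estimated.

### 1.2 From regeneration times to visits to a small set

A chain watched only during its visits to a one-step small set satisfies Doeblin's condition, however slowly the chain itself mixes. Blocks made of $m\asymp\log n$ excursions from this set are therefore almost exactly 1-dependent. The regeneration times need not be located, provided that one accounts for adjacent blocks. Under Cramér's condition and the moment conditions of Section 2.2, we obtain three results.

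- A corrected RBB based on these blocks has error $O_P(n^{-1}\log n)$ (Theorem 3.1). Thus the rate first proved for atomic chains holds without an atom.
- No procedure has a better rate uniformly over such chains (Theorem 4.1).
- For atomic chains, the original RBB has error $O_P(n^{-1})$ with six moments for block sums and three for block lengths (Theorem 3.2).

We treat only sample means and one-step minorization. Our procedure differs from the ARBB, and we make no claim about the rate of the latter.

Several ingredients are known. Adding products of adjacent blocks is a flat-top correction in the sense of Politis & Romano (1995). Jirak (2026) uses a related correction to obtain normal approximations of order $n^{-1/2}$, and he also absorbs the linear part of the variance estimator into the sum, as we do. Polynomial corrections of a root are classical (Hall (1992)), and keeping the last cycle to remove a bias is due to Meketon & Heidelberger (1982).

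Edgeworth expansions for regenerative sums go back to Malinovskii (1987) and Bertail & Clémençon (2004a). We need one for dependent blocks whose law changes with $n$, and we prove it directly. The proof uses the martingale decomposition of Gordin (1969) and conditioning arguments in the spirit of Bentkus, Götze & van Zwet (1997) and Chen & Shao (2007). The logarithm in our lower bound is analogous to the one met for analytic spectral densities (Efromovich (1998)). Hiding states by a random relabelling is a standard device in distribution testing.

### 1.3 Outline

Section 2 gives the notation and assumptions. Section 3 describes the algorithm and states its accuracy. Section 4 contains the lower bound and Section 5 two examples. The theorems are proved in Section 6.

## 2 Theoretical background

### 2.1 Notation and definitions

Let $X=(X_i)_{i\ge0}$ be a positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$, with kernel $\Pi$, invariant probability $\mu$ and initial law $\nu$ (see Meyn & Tweedie (1996)). We observe $X_1,\dots,X_n$. The parameter is $\mu(f)$, where $f$ is $\mu$-integrable, and we put $\bar f=f-\mu(f)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

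We assume throughout that a known set $S$ with $\mu(S)>0$ satisfies
$$\Pi(x,\cdot)\ge\delta\Psi(\cdot),\qquad x\in S, \tag{1}$$
for some $\delta\in(0,1]$ and some probability $\Psi$, which may be unknown. The successive visits to $S$ after time $0$ are $\tau_S=\tau_S(1)<\tau_S(2)<\cdots$. An *excursion* runs from just after one visit up to and including the next. The case $\delta=1$ is that of an atom.

### 2.2 The split chain and the assumptions

Following Nummelin (1978), toss a coin with success probability $\delta$ at each visit to $S$. Draw the next state from $\Psi$ after a success, and from $(\Pi(x,\cdot)-\delta\Psi)/(1-\delta)$ after a failure. The successes cut the path into i.i.d. *cycles*, which are not observed. For one cycle, let $Y$ be the sum of $\bar f$, $L$ the length and $L_S$ the number of visits to $S$. To obtain uniform statements, we express the assumptions through a constant $K$.

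(i) (Cramér condition) $\mathcal C_0(t):=E\operatorname{var}(e^{itY}\mid L,L_S)\ge1/K$ for $|t|\ge1$.

(ii) (Aperiodicity) $\big|\sum_{k\ge0}P(L>k)e^{ik\theta}\big|\ge1/K$ for all real $\theta$.

(iii) (Block moments) $\sup_{x\in S}E_x\big(\tau_S^3+\max_{k\le\tau_S}|\sum_{i=1}^k\bar f(X_i)|^6\big)\le K$.

(iv) (Initial law) $E_\nu\tau_S\le K$.

A function of the form $\mathcal C(t)=E\operatorname{var}(e^{it\zeta}\mid\mathcal H)$ equals $E\{1-\cos t(\zeta-\zeta')\}$, where $\zeta'$ is a conditionally independent copy of $\zeta$. Hence
$$\mathcal C(kt)\le k^2\mathcal C(t),\qquad k=1,2,\dots \tag{2}$$
In particular, if $\mathcal C\ge1/K$ on $[1,2]$, then $\mathcal C(t)\ge t^2/(4K)$ for $|t|\le1$.

For a fixed chain, (i) and (ii) follow from the usual conditions.

**Lemma 2.1** *If $X$ is aperiodic and $\limsup_{|t|\to\infty}|Ee^{itY}|<1$, then (i) and (ii) hold for some $K$.*

**Proof.** Suppose that $\mathcal C_0(t_k)\to0$ with $|t_k|\ge1$. By (2) we may assume that $|t_k|\to\infty$. Since $(L,L_S)$ is discrete, $E(e^{it_kY}\mid L,L_S)$ converges along a subsequence. Then $e^{it_kY}$ converges in $L^2$ along it, so $Ee^{i(t_k-t_l)Y}\to1$. This contradicts the hypothesis.

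The probability of a success at time $i$ tends to $\delta\mu(S)>0$, so $L$ has span one. The series in (ii) is continuous. It equals $EL$ at $0$ and $(1-Ee^{i\theta L})/(1-e^{i\theta})$ for $0<|\theta|\le\pi$, so it has no zero. ■

## 3 Bootstrapping Markov chains with a known small set

### 3.1 The corrected regenerative block-bootstrap algorithm

Fix an integer $m$. The *corrected regenerative block-bootstrap* (CRBB) has four steps.

1. Put $\tau_j=\tau_S((j+1)m)$ for $j\ge0$, and $\mathcal B_j=(X_{\tau_{j-1}+1},\dots,X_{\tau_j})$ for $j\ge1$. Let $N$ be the number of blocks completed by time $n$. Write $l_j$ for the length of $\mathcal B_j$ and $f(\mathcal B_j)$ for the sum of $f$ over it. Set
$$\mu_n=\sum_{j\le N}f(\mathcal B_j)\Big/\sum_{j\le N}l_j,\qquad e_j=f(\mathcal B_j)-\mu_nl_j.$$

2. For $\omega=0,1$, with sums over $1\le j\le N$ and $e_0=l_0=0$, compute
$$\widehat V_\omega=\sum(e_j^2+2\omega e_{j-1}e_j),\qquad \widehat C_\omega=\sum\{e_jl_j+\omega(e_{j-1}l_j+e_jl_{j-1})\},$$
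$$\hat k_\omega=\frac{\sum\{e_j^3+3\omega e_{j-1}e_j(e_{j-1}+e_j)\}}{\widehat V_\omega^{3/2}}-\frac{3\widehat C_\omega}{n\widehat V_\omega^{1/2}},$$
$$\hat b=-\frac1{n\widehat V_1^{1/2}}\sum\Big\{l_{j-1}e_j+\sum_{i=1}^{l_j}i\,\big(f(X_{\tau_{j-1}+i})-\mu_n\big)\Big\}.$$

3. Draw blocks $\mathcal B_1^*,\mathcal B_2^*,\dots$ independently and uniformly from $\mathcal B_1,\dots,\mathcal B_N$ until their total length exceeds $n$, and keep all of them. Compute $\widehat V_0^*$ from these blocks as $\widehat V_0$ was computed from the data. Set
$$T_n^*=(\widehat V_0^{*})^{-1/2}\sum_j\{f(\mathcal B_j^*)-\mu_nl_j^*\}.$$

4. With $P^*$ denoting probability given the data, the CRBB distribution is
$$H_{CRBB}(x)=P^*\Big(T_n^*+\hat b-\tfrac16(\hat k_1-\hat k_0)(2T_n^{*2}+1)\le x\Big).$$

It estimates $H_n(x)=P_\nu(T_n\le x)$, where
$$T_n=\widehat V_1^{-1/2}\sum_{i=\tau_0+1}^n\{f(X_i)-\mu(f)\}.$$
This is the studentized mean of all the observations after the $m$-th visit to $S$. A statistic is set to zero when there is no block or when its variance estimate is not positive.

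### 3.2 Main asymptotic result

**Theorem 3.1** *Assume (1) and (i)–(iv), and let $4\delta^{-1}\log n\le m\le n^{1/4}$. For every $\eta>0$ there are $C$ and $n_0$, depending only on $(\delta,K,\eta)$, such that*
$$P_\nu\Big(\sup_x|H_{CRBB}(x)-H_n(x)|>C\,\frac mn\Big)\le\eta,\qquad n\ge n_0.$$
*In particular, for $m=\lceil4\delta^{-1}\log n\rceil$ the error is $O_{P_\nu}(n^{-1}\log n)$, uniformly over the chains satisfying these assumptions.*

**Remark 3.1** *The algorithm uses only $S$ and $m$. If no lower bound for $\delta$ is known, the choice $m=\lceil\log n\log\log n\rceil$ costs a factor $\log\log n$.*

**Remark 3.2** *The proof shows that the plug-in expansion $\Phi(x)+\{\hat k_1(2x^2+1)/6-\hat b\}\phi(x)$ has the same accuracy. Unlike $H_{CRBB}$, it need not be a distribution function.*

### 3.3 Chains possessing an atom

Let $S=A$ be an atom and take $m=1$. The studentized root of Bertail & Clémençon is $\widehat V_0^{-1/2}\sum_{j\le N}\bar f(\mathcal B_j)$. Their RBB performs Step 3, except that it discards the last block drawn, and it makes no correction. In the standardized root, $\widehat V_0$ is replaced by $\sigma_f^2\sum_{j\le N}l_j$, where $\sigma_f^2=EY^2/E_A\tau_A$. The bootstrap version of this root uses $\widehat V_0/\sum_{j\le N}l_j$ in place of $\sigma_f^2$.

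**Theorem 3.2** *Let $X$ be aperiodic with an accessible atom $A$. Assume that*
$$\limsup_{|t|\to\infty}|Ee^{itY}|<1,\qquad EY^6<\infty,\qquad E_A\tau_A^3<\infty,\qquad E_\nu\tau_A<\infty.$$
*Then, for both roots, the Kolmogorov distance between the RBB distribution and the true distribution is $O_{P_\nu}(n^{-1})$.*

## 4 Optimality of the rate

Let $E=[-1,1]\times[0,1]$, let $\mathcal U$ be the uniform law on $E$, and put $f(x,y)=x$. For $0<\delta<1$, let $\mathcal D_\delta$ be the set of kernels such that $\mathcal U\Pi=\mathcal U$ and $\Pi(z,\cdot)\ge\delta\,\mathcal U$ for all $z$. The chain starts from $\mathcal U$.

Take $S=E$ and $\Psi=\mathcal U$. Then $L$ is geometric, and given $L=1$ the variable $Y$ is uniform on $[-1,1]$. So (i)–(iv) hold throughout $\mathcal D_\delta$ with $K$ depending only on $\delta$. Let $m=\lceil4\delta^{-1}\log n\rceil$ and
$$p_n(\Pi)=P\Big(n^{-1}\sum_{i=1}^nf(X_i)\le\mu(f)\Big).$$

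**Theorem 4.1** *For every $\delta\in(0,1)$ and every $a>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat p}\ \sup_{\Pi\in\mathcal D_\delta}P\Big(|\hat p-p_n(\Pi)|\ge a\,\frac{\log n}n\Big)>0,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$, randomized or not. The same holds with $H_n(0)$ in place of $p_n(\Pi)$.*

The number $p_n(\Pi)$ is the value at zero of the distribution function of the centred sample mean, whatever positive studentization is used. So neither another resampling scheme nor another variance estimator can remove the logarithm from Theorem 3.1. The statement is a minimax one, and the unfavourable kernels depend on $n$.

## 5 Illustrative examples

### 5.1 Example 1: autoregressions with measurable coefficients

Let $X_{i+1}=a(X_i)+s(X_i)\varepsilon_{i+1}$ and $f(x)=x$. Suppose that $a$ and $s$ are measurable, that $|a(x)|\le\rho|x|+C$ with $\rho<1$, and that $s$ lies between two positive constants. Let the i.i.d. noise have six moments and a density bounded away from zero on compact sets.

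A large interval $S$ satisfies (1) with $\Psi$ uniform on $S$. Cycles of length one then give the hypotheses of Lemma 2.1. Outside $S$ we have $E_x(1+X_1^6)\le\rho'(1+x^6)$ for some $\rho'<1$. Hence $E_x(1+X_i^6;\tau_S\ge i)$ decays geometrically. Minkowski's inequality gives (iii), and (iv) holds for every fixed starting point. Theorem 3.1 thus applies with no continuity assumption.

### 5.2 Example 2: a slowly mixing chain without a density

On $(0,1]$, let $\Pi(x,dy)=(1-x)\delta_x(dy)+xq(x,y)\,dy$. Here $q$ is any transition density with $cy^a\le q(x,y)\le Cy^a$, for some $a>5$. Take $f(x)=x$, $S=[1/2,1]$ and $\Psi$ uniform on $S$.

The holding time after a jump has a bounded sixth moment, and each jump lands in $S$ with probability bounded below. So (iii) holds, and the other conditions follow as in Example 1. The return time has a polynomial tail, and the kernel has no density, but Theorem 3.1 applies.

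## 6 Proofs

The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. In Sections 6.1–6.4 they depend only on the constant $K$ in (A1)–(A5) below, and $r\ge r_0(K)$.

### 6.1 A model for the blocks

Let $Z_0$ and $\Lambda_0$ be measurable with respect to a $\sigma$-field $\mathcal F_0$, and put $\mathcal F_j=\mathcal F_0\vee\sigma(\mathcal B_i,Z_i:1\le i\le j)$. Given $\mathcal F_{j-1}$, the pair $(\mathcal B_j,Z_j)$ is drawn from a fixed kernel evaluated at $Z_{j-1}$. The block $\mathcal B_j$ determines a length $\ell_j\ge1$, a reward $\xi_j$, and partial rewards $\xi_j(y)$ for $0\le y<\ell_j$. Put
$$w_j=1+|\xi_j|+\sup_y|\xi_j(y)|,\qquad\Lambda_k=\Lambda_0+\ell_1+\dots+\ell_k,$$
$$N(y)=\max\{k:\Lambda_k\le y\},\qquad\Sigma(y)=\sum_{j=1}^{N(y)}\xi_j+\xi_{N(y)+1}(y-\Lambda_{N(y)}).$$
Write $N=N(r)$, $\Sigma=\Sigma(r)$, $y_k=r-\Lambda_k$ and $E^k=E(\cdot\mid\mathcal F_k)$. Note that $N\le r$. The symbols $P_z,E_z$ refer to the start $Z_0=z$, $\Lambda_0=0$. We assume the following, for all $z$.

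(A1) $Z_0$ has law $\pi$, $Z_1$ has law $\pi$ under $P_z$, and $E\xi_1=0$.

(A2) $E_z(w_1^6+\ell_1^3)\le K$, $0\le\Lambda_0\le r/4$ and $E\Lambda_0\le K$.

(A3) $\mathcal C(t):=E\operatorname{var}(e^{it\xi_1}\mid Z_0,\ell_1,Z_1)\ge1/K$ for $1\le|t|\le\sqrt r$.

(A4) $|E_z\Sigma(y)-E_z\Sigma(r)|\le K(1+y)^{-3/2}$ for $0\le y\le r$.

(A5) $|E\xi_1\xi_2\xi_3|\le Kr^{-1/2}$.

By (A1) the sequence $(\mathcal B_j,Z_j)$ is stationary, and its terms of index at least $k+2$ are independent of $\mathcal F_k$. Define $\alpha=E\ell_1$, $b=\int E_z\Sigma(r)\,\pi(dz)$ and
$$\alpha\sigma^2=E(\xi_1^2+2\xi_1\xi_2),\qquad\alpha\gamma=E(\xi_1\ell_1+\xi_1\ell_2+\xi_2\ell_1),$$
$$\alpha\kappa=E\{\xi_1^3+3\xi_1\xi_2(\xi_1+\xi_2)\}-3\alpha\sigma^2\gamma.$$
These constants are bounded; for $b$, use (A4) with $y=0$. The rewards are independent given all the $Z_j$ and $\ell_j$, so $\alpha\sigma^2\ge E\operatorname{var}(\xi_1\mid Z_0,\ell_1,Z_1)\ge\mathcal C(1)\ge1/K$.

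Let $\omega=1$. If the kernel does not depend on $z$, we also allow $\omega=0$. Fix one of the choices $N'=N$ or $N'=N+1$, and put
$$\Delta=\frac{\sum_{j=1}^{N'}\xi_j}{\sum_{j=1}^{N'}\ell_j},\qquad\hat\xi_j=\xi_j-\Delta\ell_j,\qquad\widehat V=\sum_{j=1}^{N'}\hat\xi_j^2+2\omega\sum_{j=2}^{N'}\hat\xi_{j-1}\hat\xi_j.$$

**Proposition 6.1** *Under (A1)–(A5), uniformly in $x$,*
$$P(\Sigma/\widehat V^{1/2}\le x)=\Phi(x)+\frac{\phi(x)}{\sqrt r}\Big\{\frac\kappa{6\sigma^3}(2x^2+1)-\frac b\sigma\Big\}+O(r^{-1}).$$
*The same holds for $\Sigma/\{\sigma(\Lambda_N-\Lambda_0)^{1/2}\}$, with $1-x^2$ in place of $2x^2+1$.*

The proof occupies Sections 6.2–6.4.

### 6.2 Preliminary results

For a centred, stationary, 2-dependent sequence $(\zeta_j)$ and $2\le p\le6$,
$$\Big\|\max_{k\le r+1}\Big|\sum_{j=1}^k\zeta_j\Big|\Big\|_p\le C\sqrt r\,\|\zeta_1\|_p. \tag{3}$$
To see this, split the indices modulo 3 and apply the inequalities of Doob and Burkholder. This bound applies to centred functions of two consecutive blocks.

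Enlarge $\mathcal F_0$ by a variable $\xi_0$, drawn given $Z_0$ so that $(\xi_0,Z_0)$ has the law of $(\xi_1,Z_1)$. Let $w_0=1+|\xi_0|$, and define
$$h(z)=E_z\xi_1,\qquad D_j=\xi_j+h(Z_j)-h(Z_{j-1}),$$
$$A_j=\xi_j^2+2\omega\xi_{j-1}\xi_j-\sigma^2\ell_j,\qquad H_j=E^j(A_{j+1}+A_{j+2}),\qquad D_j'=A_j+H_j-H_{j-1}.$$
The function $h$ is bounded, and $H_j$ is a function of $(\xi_j,Z_j)$ with $|H_j|\le Cw_j$. Both $(D_j)$ and $(D_j')$ are stationary martingale differences. Put
$$G=\xi_{N+1}(y_N)-\xi_{N+1}-h(Z_{N+1})-b,$$
so that
$$\Sigma-b=h(Z_0)+\sum_{j=1}^{N+1}D_j+G. \tag{4}$$

**Lemma 6.2** *(a) $\|w_N\|_3+\|w_{N+1}\|_3+\|\ell_{N+1}\|_{3/2}\le C$.*

*(b) $|E^kG|\le C(1+y_k)^{-3/2}$ on $\{k\le N\}$.*

*(c) $b=-\alpha^{-1}E\big(\ell_1\xi_2+\int_0^{\ell_1}\{\xi_1-\xi_1(y)\}\,dy\big)+O(r^{-1/2})$.*

**Proof.** (a) Since $\ell_j\ge1$, we have $\sum_{k\le N}(1+y_k)^{-3/2}\le C$. On $\{k\le N\}$, the Cauchy–Schwarz and Markov inequalities give
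$$E^k\big[(w_{k+1}^3+\ell_{k+1}^{3/2})\,I\{\ell_{k+1}+\ell_{k+2}>y_k\}\big]\le C(1+y_k)^{-3/2}.$$
The indicator equals one when $k+1$ is $N$ or $N+1$. Now sum over $k\le N$ and take expectations.

(b) Condition on the first block, and separate the event $\ell_1>r/2$. By (A1), (A2) and (A4), $E_z\Sigma(r)=h(z)+b+O(r^{-3/2})$. Let $G(y)$ be the variable $G$ for the horizon $y\le r$. Optional stopping in (4) gives
$$E_zG(y)=E_z\Sigma(y)-h(z)-b=O((1+y)^{-3/2}).$$
The Markov property then yields (b).

(c) We may take $\Lambda_0=0$. Put $\beta_j=\ell_jh(Z_j)+\int_0^{\ell_j}\{\xi_j-\xi_j(y)\}dy$. Then
$$\int_0^r\{G(y)+b\}\,dy=-\sum_{j=1}^N\beta_j+O\big(\max_{1\le j\le r+1}w_j\ell_j\big).$$
The left side has mean $rb+O(1)$. Since $\|w_1\ell_1\|_2\le C$, part (a) and (3), applied to $\beta_j-\ell_jE\beta_1/\alpha$, show that the right side has mean $-rE\beta_1/\alpha+O(\sqrt r)$. Finally, $E\ell_1h(Z_1)=E\ell_1\xi_2$. ■

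Fix $|x|\le\log r$, and put $\bar x=1+|x|$ and $\epsilon=x/(2\sigma\sqrt r)$. The *linearized root* is
$$\Xi=\Sigma-\epsilon\sum_{j=1}^{N+1}D_j'.$$
Let $k_0=4\lfloor r/(100\alpha)\rfloor$ and $\Omega_1=\{\Lambda_{3k_0+1}\le r/2\}$. By (3), $P(\Omega_1^c)\le Cr^{-3/2}$. For $a=1,2,3$, define
$$J_a=\{j\equiv2\ (\mathrm{mod}\ 4):(a-1)k_0<j\le ak_0\}.$$
Let $\mathcal G_a$ be generated by $\mathcal F_0$, all the $Z_j$ and $\ell_j$, and the blocks $\mathcal B_j$ with $j\notin J_a$. Put
$$\eta_j=\xi_j-\epsilon\{\xi_j^2+2\omega\xi_j(\xi_{j-1}+\xi_{j+1})\},\qquad\chi_a(t)=\Big|E\Big(\exp\Big(it\sum_{j\in J_a}\eta_j\Big)\,\Big|\,\mathcal G_a\Big)\Big|.$$
The event $\Omega_1$ belongs to $\mathcal G_a$, and on it $\Xi-\sum_{j\in J_a}\eta_j$ is $\mathcal G_a$-measurable.

**Lemma 6.3** *For $|t|\le t_x:=c\sqrt r/\bar x$, we have $\|\chi_a(t)\|_6\le\exp\{-cr\min(t^2,1)\}$.*

**Proof.** Given $\mathcal G_a$, the rewards $\xi_j$, $j\in J_a$, are independent. So $\chi_a$ is the product of the factors $|E(e^{it\eta_j}\mid\mathcal G_a)|$. The $j$-th factor is a function of $(\xi_{j-1},Z_{j-1},\ell_j,Z_j,\xi_{j+1})$. The indices are four apart, so these factors are i.i.d.

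One minus the mean square of a factor is the squared $L^2$ distance from $e^{it\eta_j}$ to the space of $\mathcal G_a$-measurable variables. For $e^{it\xi_j}$ this distance is $\mathcal C(t)^{1/2}\ge c\min(|t|,1)$, by (A3) and (2). Also $\|e^{it\eta_j}-e^{it\xi_j}\|_2\le C|t\epsilon|$. This is at most half the preceding lower bound if the constant in $t_x$ is small. Thus $E\chi_a^6\le E\chi_a^2\le\{1-c\min(t^2,1)\}^{k_0/4}$. ■

The range of frequencies shrinks as $|x|$ grows. The following form of Esseen's inequality compensates for this.

**Lemma 6.4** *Let $F$ be a distribution function. Let $\tilde F$ be continuously differentiable and of bounded variation, with the same limits at $\pm\infty$ and with $|\tilde F'(y)|\le C/(1+|y|)$. Let $\varphi,\tilde\varphi$ be their Fourier–Stieltjes transforms. For $T\ge1$, put $\mathcal I=\int_{-T}^T|\varphi(u)-\tilde\varphi(u)|\,|u|^{-1}du$. Then*
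$$|F(y)-\tilde F(y)|\le C\,\mathcal J(y),\qquad\text{where }\ \mathcal J(y)=\mathcal I+\frac1{T(1+|y|)}.$$

**Proof.** Let $\zeta$ have density proportional to $(\sin(v/6)/v)^6$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $F_T(y)=EF(y-\zeta/T)$, and define $\tilde F_T$ likewise. Fourier inversion gives $|F_T-\tilde F_T|\le\mathcal I$.

The inequality $(1+|y-v|)^{-1}\le(1+|v|)/(1+|y|)$ gives $|\tilde F_T'(y)|\le C/(1+|y|)$. Hence
$$P(|\zeta|\le1)\{F(z+1/T)-F(z)\}\le F_T(z+2/T)-F_T(z-1/T)\le C\mathcal J(z).$$
Adding at most $1+|v|$ such increments gives $|F(y-v/T)-F(y)|\le C(1+|v|)^2\mathcal J(y)$. The same bound holds for $\tilde F$. Take $v=\zeta$ and average. ■

### 6.3 Expansion of the linearized root

Put $d_j=D_j-\epsilon D_j'$ and $\sigma_\epsilon^2=Ed_1^2/\alpha$. Define successively
$$g_{2,k}=\frac12\sum_{j=k+1}^{k+2}E^k(d_j^2-\sigma_\epsilon^2\ell_j),\qquad u_j=\frac{d_j^3}6-\frac{\sigma_\epsilon^2d_j\ell_j}2+d_jg_{2,j},$$
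$$\kappa_\epsilon=\frac{6Eu_1}\alpha,\qquad g_{3,k}=\sum_{j=k+1}^{k+2}E^k\Big(u_j-\frac{\kappa_\epsilon\ell_j}6\Big).$$
The corresponding terms with $j\ge k+3$ vanish. Therefore
$$g_{2,k}=E^k\big\{g_{2,k+1}+\tfrac12(d_{k+1}^2-\sigma_\epsilon^2\ell_{k+1})\big\},\qquad g_{3,k}=E^k\big\{g_{3,k+1}+u_{k+1}-\tfrac16\kappa_\epsilon\ell_{k+1}\big\}. \tag{5}$$
Both $g_{2,k}$ and $g_{3,k}$ are functions of $(\xi_k,Z_k)$. With $v_k=1+|\epsilon|w_k$, assumption (A2) gives
$$E^kD_{k+1}^6\le C,\quad E^k|D_{k+1}'|^3\le Cw_k^3,\quad E^k|d_{k+1}|^3\le Cv_k^3,\quad|g_{2,k}|\le Cv_k^2,\quad|g_{3,k}|\le Cv_k^3. \tag{6}$$
In particular $E^k(|g_{2,k+1}|^3+g_{3,k+1}^2)\le C$. Moreover $v_*=\max_{k\le r+1}v_k$ satisfies $Ev_*^6\le C(1+r\epsilon^6)\le C$.

We next identify the coefficients. Both $\sigma_\epsilon^2$ and $\kappa_\epsilon$ are polynomials in $\epsilon$ with bounded coefficients. For finitely dependent sequences, adding a telescoping term changes neither long-run covariances nor long-run third cumulants. Hence
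$$ED_1^2=\alpha\sigma^2,\qquad ED_1(\ell_1+\ell_2)=\alpha\gamma,$$
$$ED_1D_1'=EA_3(\xi_1+\xi_2+\xi_3+\xi_4)=\alpha(\kappa+2\sigma^2\gamma)+4E\xi_1\xi_2\xi_3,$$
$$\alpha\kappa_0=E(D_1^3+3D_1D_2^2)-3\alpha\sigma^2\gamma=\alpha\kappa+6E\xi_1\xi_2\xi_3.$$
By (A5),
$$\sigma_\epsilon^2=\sigma^2-2\epsilon(\kappa+2\sigma^2\gamma)+O(\bar x^2/r),\qquad\kappa_\epsilon=\kappa+O(\bar x/\sqrt r). \tag{7}$$

**Lemma 6.5** *For every real $z$,*
$$\Big|P(\Xi-b\le z\sigma_\epsilon\sqrt r)-\Phi(z)+\frac{\kappa_\epsilon}{6\sigma_\epsilon^3\sqrt r}(z^2-1)\phi(z)\Big|\le\frac Cr\Big(1+\frac{\bar x}{1+|z|}\Big).$$

**Proof.** *Step 1: an approximate martingale.* Let $|t|\le r^{-1/2}\log r$ and $s=it$. Put
$$\psi=\frac{s^2\sigma_\epsilon^2}2+\frac{s^3\kappa_\epsilon}6,\qquad g_k=1+s^2g_{2,k}+s^3g_{3,k},\qquad G_k=E^kG,$$
$$M_k=h(Z_0)+\sum_{j=1}^kd_j,\qquad\Theta_k=e^{sM_k}\{e^{\psi(y_k)_+}g_k+sG_k\}.$$
For $k\le N$, define $\rho_k$ by $E^k\Theta_{k+1}-\Theta_k=e^{sM_k}\rho_k$. Put $\rho_{N+1}=e^{sG}-g_{N+1}-sG$, and $\rho_k=0$ for $k>N+1$. By (4), $\Xi-b=M_{N+1}+G$, and so
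$$Ee^{s(\Xi-b)}=E\Theta_0+\sum_{k\ge0}E(e^{sM_k}\rho_k). \tag{8}$$
Since $Eh(Z_0)=0$, assumption (A2), the bounds (6) and Lemma 6.2(b) give
$$|E\Theta_0-e^{r\psi}|\le Ct^2e^{-crt^2}+C|t|r^{-3/2}.$$

*Step 2: the error at one step.* Let $k\le N$, and abbreviate $y=y_k$, $d=d_{k+1}$, $\ell=\ell_{k+1}$ and $I=I\{\ell>y/2\}$. Put $q_1=e^{\psi(y-\ell)_+}-e^{\psi y}$ and $q_2=q_1+\psi\ell e^{\psi y}$. Then $E^kI\le C(1+y)^{-3}$ and
$$|q_1|\le Ct^2\ell(e^{-ct^2y}+I),\qquad|q_2|\le Ct^4\ell^2e^{-ct^2y}+Ct^2\ell I.$$
We have the exact decomposition
$$\begin{aligned}\rho_k={}&e^{\psi y}\big\{E^k[e^{sd}(g_{k+1}-\psi\ell)]-g_k\big\}+E^k[e^{sd}q_2]\\&+E^k[e^{sd}q_1(g_{k+1}-1)]+sE^k[(e^{sd}-1)G_{k+1}].\end{aligned}$$
The four terms are bounded by means of (6) and Hölder's inequality.

- In the first, expand $e^{sd}$. The terms of degree at most three in $s$ cancel by (5). Since $\min(|td|^3,|td|^4)\le C(t^4D_{k+1}^4+|t\epsilon D_{k+1}'|^3)$, what remains is at most $C(v_k^2t^4e^{-ct^2y}+|t\epsilon|^3w_k^3)$.
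- The second is at most $C\{t^4e^{-ct^2y}+t^2(1+y)^{-2}\}$.
- The third is at most $Ct^4\{e^{-ct^2y}+(1+y)^{-1/2}\}$.
- In the fourth, Lemma 6.2(b) gives $|G_{k+1}|\le C(1+y)^{-3/2}+Cw_{k+1}I$. This term is thus at most $Cv_kt^2(1+y)^{-3/2}$.

With $B=t^2+rt^4$, we obtain
$$|\rho_k|\le Cv_*^2\{t^4e^{-ct^2y_k}+B(1+y_k)^{-3/2}\}+C|t\epsilon|^3w_k^3. \tag{9}$$
Summed over $k\le r$, the last term has $L^{3/2}$ norm at most $Cr|t\epsilon|^3\le Ct^2r^{-1/2}$. Lemma 6.2(a) gives $\|\rho_{N+1}\|_{3/2}\le Ct^2$. Therefore
$$\Big\|\sum_k|\rho_k|\Big\|_{3/2}\le CB. \tag{10}$$

*Step 3: summation.* For $k\ge k_0$, both $\rho_k$ and $M_k-\sum_{j\in J_1}\eta_j$ are $\mathcal G_1$-measurable. By (10) and Lemma 6.3, these indices contribute at most $CB\|\chi_1(t)\|_3\le CBe^{-crt^2}$ to (8).

For $k<k_0$, we have $y_k\ge r/2$ on $\Omega_1$. By (9), the contribution of these indices on $\Omega_1$ is at most $CB(e^{-crt^2}+r^{-1/2})$. By (10), their contribution on $\Omega_1^c$ is at most $CBP(\Omega_1^c)^{1/3}\le CBr^{-1/2}$. Expanding $e^{r\psi}$, we conclude that
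$$\Big|Ee^{s(\Xi-b)}-e^{-r\sigma_\epsilon^2t^2/2}\Big(1+\frac{r\kappa_\epsilon s^3}6\Big)\Big|\le C\big\{(B+r^2t^6)e^{-crt^2}+Br^{-1/2}+|t|r^{-3/2}\big\}.$$
The integral of the right side against $dt/|t|$ over $|t|\le r^{-1/2}\log r$ is $O(1/r)$.

For $r^{-1/2}\log r\le|t|\le t_x$, we have $|Ee^{it\Xi}|\le E\chi_1(t)+P(\Omega_1^c)\le Cr^{-3/2}$. The approximating transform obeys the same bound. Now apply Lemma 6.4 to the law of $(\Xi-b)/(\sigma_\epsilon\sqrt r)$, with $T=t_x\sigma_\epsilon\sqrt r\ge cr/\bar x$. ■

### 6.4 Proof of Proposition 6.1

By monotonicity it suffices to treat $|x|\le\log r$. Put $W=\Sigma/(\sigma\sqrt r)$, $U=\widehat V/(\sigma^2r)-1$ and
$$U_1=\frac1{\sigma^2r}\sum_{j=1}^{N+1}D_j',\qquad U_2=\frac1r\sum_{j=1}^{N'}\big\{\xi_j\ell_j+\omega(\xi_{j-1}\ell_j+\xi_j\ell_{j-1})I\{j\ge2\}-\gamma\ell_j\big\},$$
$$Q=\Lambda_0+w_0^2+w_1^2+w_N^2+w_{N+1}^2+\ell_{N+1}+\frac1r\sum_{j\le r+1}\ell_j^2,\qquad R=U_1^2+\frac{|U_2|}{\sqrt r}+\frac Qr.$$
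Then $R\ge1/r$, and $\|R\|_{3/2}\le C/r$ by (3) and Lemma 6.2(a). Let $\Omega_2=\{R\le r^{-1/4},\ |W|\le\log r\}$. Markov's inequality and Lemma 6.5 with $x=0$ give $P(\Omega_2^c)\le C/r$.

Expanding the products gives
$$\widehat V=\sigma^2r(1+U_1)+O(Q)-2\Delta\{r(\gamma+U_2)+O(Q)\}+O(\Delta^2rQ),\qquad\Delta=\frac{\sigma\sqrt r\,W+O(\sqrt Q)}{r+O(Q)}.$$
On $\Omega_2$ it follows that
$$U=U_1-\frac{2\gamma W}{\sigma\sqrt r}+O\{(1+W^2)R\}. \tag{11}$$
In particular, $U$ and $U_1$ are uniformly small there.

Put $x'=x-\gamma x^2/(\sigma\sqrt r)$. On $\Omega_2$ we compare the events
$$\{\Sigma/\widehat V^{1/2}\le x\}=\{W\le x\sqrt{1+U}\},\qquad\{\Xi\le\sigma\sqrt r\,x'\}=\{W\le x'+xU_1/2\}.$$
If exactly one occurs, then $W$ lies between the two thresholds, so $|x|/2\le|W|\le2|x|$. By (11), $|U|\le C\bar x^2\sqrt R$ and $|W-x|\le C\bar x^3\sqrt R$. The thresholds then differ by
$$-\frac{\gamma x(W-x)}{\sigma\sqrt r}+O(\bar x^3R+|x|U^2)=O(\bar x^5R).$$
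It remains to bound the probability of the event
$$\Omega_1\cap\big\{|\Xi/(\sigma\sqrt r)-x'|\le C\bar x^5R,\ |W|\ge|x|/2\big\}. \tag{12}$$

On $\Omega_1$, split the sums defining $W$, $U_1$ and $U_2$ into the ranges $j\le k_0$, $k_0<j\le2k_0$ and $j>2k_0$. This gives $W=W_1+W_2+W_3$ and $R\le3(R_1+R_2+R_3)$, where $R_a$ is formed like $R$ from the $a$-th parts and the same $Q$. On $\Omega_1$, the pair $(W_a,R_a)$ is $\mathcal G_{a'}$-measurable for $a'\ne a$. As before, $\|R_a\|_{3/2}\le C/r$. Moreover
$$P(|W_a|\ge|x|/6)\le C(e^{-cx^2}+r^{-1/2}). \tag{13}$$
Indeed, $\max_{j\le r+1}w_j\le r^{1/4}$ outside an event of probability $Cr^{-1/2}$. Bernstein's maximal inequality then applies to the truncated rewards of even index and of odd index.

Esseen's concentration inequality states that $\sup_zP(|\zeta-z|\le u)\le Cu\int_{|t|\le1/u}|Ee^{it\zeta}|\,dt$ for $u>0$ (Petrov (1995), Chapter 1). Applied conditionally, it gives on $\Omega_1$
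$$P\big(|\Xi/(\sigma\sqrt r)-x'|\le u\mid\mathcal G_a\big)\le C(u+\bar x/r)\,\Gamma_a,\qquad\Gamma_a=\sqrt r\int_{|t|\le t_x}\chi_a(t)\,dt,$$
for every $\mathcal G_a$-measurable $u>0$. By Lemma 6.3, $\|\Gamma_a\|_6\le C$.

On the event (12), there are indices $a,a'$ with $|\Xi/(\sigma\sqrt r)-x'|\le C\bar x^5R_a$ and $|W_{a'}|\ge|x|/6$. For each such pair, condition on $\mathcal G_{a''}$ with $a''\notin\{a,a'\}$. Hölder's inequality with exponents $6,3/2,6$, together with (13), bounds the probability of (12) by
$$C\bar x^5r^{-1}(e^{-cx^2}+r^{-1/2})^{1/6}\le C/r.$$

Finally, apply Lemma 6.5 at $z=(\sigma x'-b/\sqrt r)/\sigma_\epsilon$. By (7),
$$z=x+\frac1{\sqrt r}\Big(\frac{\kappa x^2}{2\sigma^3}-\frac b\sigma\Big)+O(\bar x^3/r).$$
Thus $1+|z|\ge c\bar x$, and Taylor's formula gives the first expansion. For the standardized root we have $U=O(Q/r)$. The same comparison, with $\Xi=\Sigma$ and $x'=x$, gives the second. ■

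### 6.5 Proof of Theorem 3.1

We need a form of the classical renewal theorem with uniform constants.

**Lemma 6.6** *Consider i.i.d. cycles with integer length $L\ge1$, centred reward $Y$ and partial rewards $Y(k)$, $0\le k<L$. Assume (ii) and $E(L^3+Y^6+\max_k|Y(k)|^6)\le K$. Then the expected reward $a_k$ accumulated by time $k$ satisfies $|a_k-a_\infty|\le C(1+k)^{-3/2}$ for some $|a_\infty|\le C$, where $C$ depends only on $K$.*

**Proof.** Let $u_k$ be the probability of a renewal at time $k$, and put $F(z)=\sum_kP(L>k)z^k$. This function has no zero in the closed unit disc. On the circle it has two bounded derivatives, and $|F|\ge1/K$. So the Taylor coefficients of $1/F$ are $O((1+k)^{-2})$. Now
$$\sum_k\Big(u_k-\frac1{EL}\Big)z^k=\frac1{F(z)\,EL}\sum_kz^k\sum_{j>k}P(L>j),$$
and the last series also has coefficients $O((1+k)^{-2})$. Hence $|u_k-1/EL|\le C(1+k)^{-2}$.

Wald's identity gives $a_k=\sum_{j\le k}u_{k-j}c_j$, where $c_j=E(Y(j)-Y;L>j)$. Hölder's inequality gives $|c_j|\le C(1+j)^{-5/2}$, and the claim follows. ■

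From now on, constants may also depend on $\delta$. Let $r=n/m$. Note that $(1-\delta)^m\le n^{-4}$.

*Step 1: coupling with the model.* The chain watched on $S$ has invariant law $\pi=\mu(\cdot\mid S)$ and satisfies Doeblin's condition with constant $\delta$. Given $Z_{j-1}=z$, generate $\mathcal B_j$ by running the split chain from $z$ for $m$ excursions. The measure
$$\pi_m(\cdot)=P_z(X_{\tau_S(m)}\in\cdot\,,\ \text{at least one of the }m\text{ coins succeeds})$$
does not depend on $z$, and $\pi_m\le\pi$ by invariance. If a coin succeeds, let $Z_j$ be the last state of the block. Otherwise draw $Z_j$ independently from the normalized measure $\pi-\pi_m$. Then $Z_j$ has law $\pi$ whatever $z$ is.

Obtain $Z_0$ from $X_{\tau_0}$ in the same way, using the coins of the first $m-1$ visits. Put $\Lambda_0=\min(\tau_0/m,r/4)$. For a block $(x_1,\dots,x_l)$, put
$$\ell=l/m,\qquad\xi=m^{-1/2}\sum_{i\le l}\bar f(x_i),\qquad\xi(y)=m^{-1/2}\sum_{i\le my}\bar f(x_i).$$
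By (iii) and (iv), $E_\nu\tau_0\le Cm$. The model and the chain can thus be made to agree up to time $n$, outside an event of probability at most $C/r+(r+2)(1-\delta)^{m-1}\le C/r$. When they agree, $T_n=\Sigma/\widehat V^{1/2}$ with $\omega=1$ and $N'=N$. We may therefore work in the model.

*Step 2: verification of (A1)–(A5).* Kac's formula shows that an excursion sum of $\bar f$ is centred under $\pi$. This completes (A1).

By Doeblin's condition, the excursion sums are martingale differences plus a bounded telescoping term. The inequalities of Doob and Burkholder bound the $L^6$ norm of the maximum of their first $m$ partial sums by $C\sqrt m$. The largest partial sum inside one of these excursions has $L^6$ norm at most $Cm^{1/6}$. With Minkowski's inequality for $\ell_1$, this gives (A2).

For (A3), consider the first $q=\lfloor\delta m/4\rfloor$ cycles after the first success. Condition on their pairs $(L,L_S)$ and on everything outside them. The event that at least $q+1$ of the $m$ coins succeed is then determined, and its probability is $1-o(1)$. On this event, the $q$ cycles lie inside the block and end before its last state, so $(Z_0,\ell_1,Z_1)$ is determined too. Their sums are conditionally independent. By Jensen's inequality, (i) and (2), for $|t|\ge1$,
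$$1-\mathcal C(t)\le o(1)+\{1-\mathcal C_0(t/\sqrt m)\}^q\le o(1)+(1-c/m)^q\le1-c'.$$

For (A4), start the chain at $z\in S$. Its $i$-th excursion precedes the first success only if the first $i-1$ coins fail. By Minkowski's inequality, the path up to the first success therefore obeys the bound (iii) with a larger constant. So does a cycle, because $\Psi\le\delta^{-1}\Pi(z,\cdot)$. Apply Lemma 6.6 from the first success, treating separately the event that it occurs after time $k/2$. This shows that $E_z\sum_{i=1}^k\bar f(X_i)$ is within $C(1+k)^{-3/2}$ of its limit.

Hence (A4) holds for the chain. The chain and the model started at $z$ differ before the horizon $r$ with probability at most $r^{-3}$, and $\|\Sigma(y)\|_6\le Cr$ in both. Their expectations thus differ by $O(r^{-3/2})$, which proves (A4) for the model.

For (A5), joint moments of degree at most three of $\xi_1,\xi_2,\xi_3$ differ by $O(n^{-2})$ between the model and the chain started from $\pi$. In the chain, split $\xi_2=\xi'+\xi''$ after $\lfloor m/2\rfloor$ excursions. By Doeblin's condition, the mean of $\xi_3$ given the path up to this point is $O(n^{-2})$. Similarly, the mean of $\xi''\xi_3$ given the first block is a constant plus $O(n^{-2})$. Since $E\xi_1=0$, we get $E\xi_1\xi_2\xi_3=O(n^{-2})$.

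Proposition 6.1 therefore applies to $H_n$.

*Step 3: the estimated coefficients.* All $O_P$ bounds below are uniform over the chains considered. The statistics $\hat k_\omega$ and $\hat b$ are unchanged when written in terms of $\hat\xi_j$, $\ell_j$ and $r$. For $\hat b$, note that
$$\int_0^\ell\{\xi-\xi(y)\}\,dy=m^{-3/2}\sum_{i\le l}i\,\bar f(x_i).$$
First replace $\mu_n$ by $\mu(f)$. Each normalized sum in Step 2 of the algorithm then has summands $\zeta_j$ that depend on two consecutive blocks and are bounded in $L^2$. Apply (3) to $\zeta_j-\ell_jE\zeta_2/\alpha$, and use $\sum_{j\le N}\ell_j=r+O_P(1)$. The sum equals $rE\zeta_2/\alpha+O_P(\sqrt r)$.

Since $\Delta=O_P(r^{-1/2})$, restoring $\mu_n$ changes each sum by $O(|\Delta|\sum_{j\le r}(w_j^3+\ell_j^3))=O_P(\sqrt r)$. With Lemma 6.2(c), we obtain
$$\hat k_1=\frac\kappa{\sigma^3\sqrt r}+O_P(r^{-1}),\qquad\hat b=\frac b{\sigma\sqrt r}+O_P(r^{-1}),\qquad\hat k_0=O_P(r^{-1/2}). \tag{14}$$

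*Step 4: the resampled blocks.* Given the data, Step 3 of the algorithm is another instance of the model. Its blocks are i.i.d. draws from $(\hat\xi_j,\ell_j)_{j\le N}$. The $Z_j$ are constant, $\Lambda_0=0$, $\omega=0$, the block crossing the horizon is used in the variance estimate, and every partial reward equals the full reward. Conditions (A1) and (A5) are immediate. Wald's identity gives (A4), with $b=0$.

Condition (A2) holds with a constant that is $O_P(1)$. Indeed $N\ge cr$ on $\Omega_1$, $\sum_{j\le r}\ell_j^3=O_P(r)$, and
$$\sum_{j\le N}\hat\xi_j^6\le C\sum_{j\le r}\xi_j^6+C\Delta^6\Big(\sum_{j\le r}\ell_j^3\Big)^2=O_P(r).$$

The bootstrap version of $\mathcal C$ is $\mathcal C^*(t)=\min_\varphi N^{-1}\sum_{j\le N}|e^{it\xi_j}-\varphi(\ell_j)|^2$, where the minimum is over all complex functions $\varphi$. Keep only the even indices up to $2k_0$, which give i.i.d. blocks. On $\Omega_1$,
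$$\mathcal C^*(t)\ge\frac{k_0}r\Big(1-\sum_l|\hat c_l(t)|\Big),\qquad\hat c_l(t)=\frac1{k_0}\sum_{j=1}^{k_0}e^{it\xi_{2j}}I\{\ell_{2j}=l\}.$$
The values $l>\log r$ contribute $o_P(1)$ to the sum, uniformly in $t$. There are at most $m\log r$ other values. Apply Hoeffding's inequality on a grid of mesh $1/r$, and use the Lipschitz constant $k_0^{-1}\sum|\xi_{2j}|=O_P(1)$. This gives $|\hat c_l(t)-E\hat c_l(t)|=O_P(\sqrt{\log r/r})$, uniformly over these $l$ and $|t|\le\sqrt r$. The total error is $o_P(1)$ because $m\le n^{1/4}$.

Finally, $\sum_l|E\hat c_l(t)|\le\{1-\mathcal C(t)\}^{1/2}$. So (A3) holds for the resampled blocks, with a fixed constant and with probability tending to one.

Thus Proposition 6.1 applies conditionally, with a fixed constant, on an event of probability arbitrarily close to one. Since $\sum_{j\le N}\ell_j=r+O_P(1)$, the bootstrap value of $\kappa/(\sigma^3\sqrt r)$ is $\hat k_0+O_P(r^{-1})$. Hence, uniformly in $x$,
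$$P^*(T_n^*\le x)=\Phi(x)+\tfrac16\hat k_0(2x^2+1)\phi(x)+O_P(r^{-1}).$$

*Step 5: the correction.* The last display gives $P^*(|T_n^*|>\log r)=O_P(r^{-1})$. By (14), the map applied to $T_n^*$ in the algorithm is increasing on $[-\log r,\log r]$ with probability tending to one. Its inverse is $x-\hat b+(\hat k_1-\hat k_0)(2x^2+1)/6+O_P(\bar x^3/r)$. Therefore, uniformly in $x$,
$$H_{CRBB}(x)=\Phi(x)+\big\{\tfrac16\hat k_1(2x^2+1)-\hat b\big\}\phi(x)+O_P(r^{-1}).$$
By (14), this agrees with the expansion of $H_n$ up to $O_P(1/r)=O_P(m/n)$. ■

### 6.6 Proof of Theorem 3.2

Use the model with the i.i.d. regeneration blocks, $r=n$, constant $Z_j$, $\Lambda_0=\min(\tau_A,n/4)$, $\omega=0$, $N'=N$ and all partial rewards equal to zero. Truncating the delay changes probabilities by $O(1/n)$. Conditions (A1), (A2) and (A5) are clear. Lemmas 2.1 and 6.6 give (A3) and (A4).

The RBB is the same model with the empirical block law and $\Lambda_0=0$. Step 4 above gives (A2) and (A3) for it. By the law of large numbers and Scheffé's lemma, $\sum_k|P^*(l_1^*>k)-P(L>k)|\to0$ almost surely. So (ii) eventually holds for the empirical law with a fixed constant, and Lemma 6.6 gives (A4).

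Proposition 6.1 thus applies to both models. In each, Lemma 6.2(c) gives $b=-\gamma+O(n^{-1/2})$. As in Step 3, the bootstrap values of $\sigma$, $\gamma$ and $\kappa$ are within $O_P(n^{-1/2})$ of the true ones. The expansions therefore differ by $O_P(n^{-1})$, for both roots. ■

### 6.7 Proof of Theorem 4.1

We compare the i.i.d. kernel with a mixture of kernels that spread a small change in skewness over about $\log^2n$ third moments. Fix $A>0$ and put
$$\rho=1-\delta,\qquad k=\Big\lfloor\frac{\log n}{10\log(1/\rho)}\Big\rfloor,\qquad\theta=\frac A{k\sqrt n},\qquad\upsilon=\theta k^2\rho^{-k}\le Akn^{-2/5}.$$
Note that $k\le m$. We take $n$ large.

*Step 1: a hidden chain.* Its states are pairs $(j,s)$ with $2\le j\le k$ and $s\in\{-1,1\}^j$. Let $\varpi(j,s)=2^{-j}/(k-1)$. With probability $\delta$, the chain is reset to an independent draw from $\varpi$. Otherwise it moves to $(j,(s_0,s_1,\dots,s_{j-1}))$, where the new sign $s_0$ has mean
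$$u(j,s)=\theta(k-1)\rho^{-j}s_j(s_1+\dots+s_{j-1}).$$
We have $|u|\le\upsilon$. Since $u$ is odd in $s_j$, the law $\varpi$ is invariant. Start from $\varpi$, and let $\varepsilon_t$ be the first sign of the state at time $t$. We claim that
$$E(\varepsilon_{t+1}\mid\varepsilon_1,\dots,\varepsilon_t)=\theta q_t+O(\upsilon^2),\qquad q_t=\sum_{1\le i<j\le\min(k,t)}\varepsilon_{t+1-i}\,\varepsilon_{t+1-j}. \tag{15}$$

Let $\nu_t$ be the conditional law of the state at time $t$ given $\varepsilon_1,\dots,\varepsilon_t$. Let $\nu_t^0$ be the law computed from the same signs when $\theta=0$. The left side of (15) is $\rho\nu_t(u)$.

When $\theta=0$, the next sign is fair from every state. Bayes' rule then updates $\nu_t^0$ by a Markov kernel bounded below by $\delta\varpi(\cdot\mid s_1=\varepsilon_{t+1})$. This kernel contracts total variation by the factor $\rho$. The update for $\theta\ne0$ differs from it by $O(\upsilon)$. As $\nu_1=\nu_1^0$, we get $\|\nu_t-\nu_t^0\|\le C\upsilon$, and so $\nu_t(u)=\nu_t^0(u)+O(\upsilon^2)$.

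When $\theta=0$, the observed signs are independent of the reset times and of the current $j$, which is uniform. If $j\le t$ and none of the last $j-1$ transitions was a reset, then $s$ consists of the last $j$ observed signs. For $j\le t$ this has probability $\rho^{j-1}$. In all other cases $s_j$ is an independent, unobserved, fair sign, and $u$ has conditional mean zero. Therefore $\rho\nu_t^0(u)=\theta q_t$, which proves (15).

*Step 2: information and moments.* The left side of (15) is at most $\upsilon$ in absolute value. So is the mean of any nonempty product of distinct signs. In particular $Eq_t^2\le k^2/2+k^4\upsilon$.

A sign with mean $v$ has Kullback–Leibler divergence at most $v^2$ from a fair sign. By the chain rule, the divergence of $(\varepsilon_1,\dots,\varepsilon_n)$ from i.i.d. fair signs is at most
$$2n\theta^2(k^2/2+k^4\upsilon)+Cn\upsilon^4=A^2+o(1). \tag{16}$$
Since $\theta k^2\le\upsilon$, (15) also gives, for $t_1<t_2<t_3$,
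$$E\varepsilon_{t_1}\varepsilon_{t_2}=O(\upsilon^2),\qquad E\varepsilon_{t_1}\varepsilon_{t_2}\varepsilon_{t_3}=\theta\,I\{t_3-t_1\le k\}+O(\upsilon^2). \tag{17}$$

*Step 3: embedding in $\mathcal D_\delta$.* Divide $[0,1]$ into $J$ equal cells, where $J$ is a multiple of $(k-1)2^k$. Label the cells by the values of $(j,s_2,\dots,s_j)$, in the proportions given by $\varpi$. A point $(x,y)$ then determines a hidden state: $s_1$ is the sign of $x$, and the rest is the label of the cell containing $y$.

Define a kernel by moving the hidden chain and then drawing a uniform point among those with the new hidden state. This kernel belongs to $\mathcal D_\delta$. Under it, $f(X_t)=\varepsilon_tV_t$, where the $V_t$ are i.i.d. uniform on $[0,1]$ and independent of the signs. The law of this sequence does not depend on the labelling.

Now permute the labels uniformly at random. The probability that two of the $n$ observations fall in the same cell is at most $n^2k2^k/J$. Given that none do, the second coordinates are uniform over configurations with distinct cells, and independent of the first coordinates. Choose $J$ so large that $n^2k2^k/J\to0$. The mixture law of the sample is then within $o(1)$, in total variation, of a law whose divergence from $\mathcal U^{\otimes n}$ is bounded by (16).

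*Step 4: separation.* Use the model of Section 6.5 with $Z_0=X_0$ and $\Lambda_0=0$. Here $\ell_j=1$, so $\alpha=1$ and $\gamma=0$. Lemma 6.2(c) gives $b=O(r^{-1/2})$. By (17), $\sigma^2=1/3+o(1)$.

Third moments of the $f(X_t)$ with a repeated index vanish. There are $m\binom k2$ triples $t_1<t_2<t_3\le2m$ with $t_1\le m$ and $t_3-t_1\le k$. Hence
$$\kappa=E(\xi_1+\xi_2)^3-E\xi_2^3=\frac{3\theta}{4\sqrt m}\binom k2+O(m^{3/2}\upsilon^2+n^{-2}),$$
and so $\kappa/\sqrt r=3A(k-1)/(8n)+o(1/n)$. Lemma 6.5 with $x=0$ shows that every kernel in the mixture satisfies
$$p_n(\Pi)=\frac12+\frac\kappa{6\sigma^3\sqrt{2\pi r}}+O(m/n)\ge\frac12+(cA-C)\frac{\log n}n,$$
where $c$ and $C$ depend only on $\delta$. For the i.i.d. kernel, $p_n=1/2$. Choose $A$ so that $cA-C>2a$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test between laws at divergence $\mathcal K$ sum to at least $e^{-\mathcal K}/2$ (Tsybakov (2009), Lemma 2.6). Apply it to the test that rejects the i.i.d. kernel when $\hat p\ge1/2+a\log n/n$. The supremum in the theorem is then at least $e^{-A^2}/4-o(1)$.

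Finally, Proposition 6.1 and Lemma 6.5 give $H_n(0)-p_n(\Pi)=O(n^{-1}\log n)$ uniformly over $\mathcal D_\delta$. Since $a$ is arbitrary, the second assertion follows. ■
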